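# THE OPTIMAL RATE OF THE MRV METHOD WITH PRESCRIBED PARAMETERS AT SINGULAR POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** With bounded relaxation parameters, the Newton-like method with modification of the right-hand-side vector (MRV) converges like $1/n$ from a cone of starting points at a simple singular root. We determine how much can be gained from unbounded parameters that are prescribed in advance, the same for the whole cone. On sufficiently small cones, and under one additional generic condition on the second derivative, explicit sequences give the error $O(e^{-c\sqrt n})$ for every $c<c^*=\sqrt{\ln 4\cdot\ln(1/r)}$. Here $r$ is the transversal contraction factor of the chord method. For a quadratic system in $\mathbb R^3$ we prove that no real sequence achieves any $c>c^*$.

*AMS Mathematics Subject Classification:* 65H10

*Key words and phrases:* nonlinear system, singular problems, MRV method, chord method, lower bound

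## 1. Introduction

Let $x^*$ be a solution of the system
$$F(x)=0,\qquad x\in\mathbb R^d,$$
where $F$ has a Lipschitz continuous second derivative near $x^*$ and $F'(x^*)$ is singular. At a simple singularity, Newton's method converges linearly from a cone of starting points [3, 10]. The chord method needs only one factorization, but its error decays like $1/n$ [5]. The MRV method of Krejić and Lužanin [8] keeps the single factorization and corrects the right-hand side.

**Algorithm MRV.** Let $A=F'(x^0)$ be nonsingular, put $H(x)=F'(x)-A$, and let $(\alpha_n)$ be real numbers. For $n=0,1,\dots$ set
$$x^{n+1}=x^n-A^{-1}\big(I-\alpha_nH(x^n)\big)F(x^n).\tag{1}$$

The choice $\alpha_n=0$ gives a chord step. The value of $\alpha_0$ is irrelevant.

Let $N$ and $X$ be the null space and the range of $F'(x^*)$. We always assume that $\dim N=1$ and $\mathbb R^d=N\oplus X$, with projectors $P_N$ and $P_X$. Norms are Euclidean. Let $\phi$ be a unit vector in $N$, and define the functional $\psi$ by $P_Nx=\psi(x)\phi$. With $B=F''(x^*)$ and $v=B(\phi,\phi)$, our conditions are
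$$\text{(A1)}\quad\psi(v)\ne0,\qquad\qquad\text{(A2)}\quad\psi(B(\phi,v))\neq0 .$$
The first is the usual regularity condition. Starting points are taken in the cone
$$W_{\rho,\theta}=\{x:\ 0<\|x-x^*\|\le\rho,\ \ \|P_X(x-x^*)\|\le\theta\|P_N(x-x^*)\|\}.$$

Lužanin and Lukić extended the theorem of Decker and Kelley [5] on the chord method as follows. (Their regularity condition is printed without $P_N$, but is used in the form (A1).)

**Theorem 1.1** ([9]). *Let (A1) hold and let $(\alpha_n)$ be bounded. For small $\rho$ and $\theta$, the iterates from any $x^0\in W_{\rho,\theta}$ remain in $W_{\rho,\theta}$ and converge to $x^*$. Moreover, $\|P_N(x^n-x^*)\|$ lies between two constant multiples of $\|P_N(x^0-x^*)\|/n$.*

We ask how far this rate can be improved when boundedness is dropped. As in Theorem 1.1, one sequence $(\alpha_n)$ has to serve the whole cone. We call such a sequence *prescribed* and put
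$$E_n=\sup_{x^0\in W_{\rho,\theta}}\|x^n-x^*\| .$$

The linearization $G=I-A^{-1}F'(x^*)$ of the chord step fixes $\phi$. Let $r=r(\rho,\theta)$ be the supremum, over $x^0\in W_{\rho,\theta}$, of the moduli of its other $d-1$ eigenvalues. Under (A1), $r=O(\rho)$ for small $\theta$. Define
$$c^*=\sqrt{\ln4\cdot\ln(1/r)},$$
with $c^*=\infty$ if $r=0$ or $d=1$. We prove two results.

* Under (A1) and (A2), for small $\rho,\theta$ and every $c<c^*$, an explicit prescribed sequence gives $E_n=O(e^{-c\sqrt n})$ (Theorem 2.4 and Corollary 2.5). The iterates may leave the cone.
* For a quadratic system in $\mathbb R^3$ that satisfies (A1) and (A2), and for small $\rho$, no prescribed sequence achieves any $c>c^*$ (Theorem 2.11). If a prescribed sequence makes the method converge on the cone with uniformly bounded iterates, then almost every individual orbit also fails to be $O(e^{-c\sqrt n})$ for $c>c^*$. In particular, it does not converge R-linearly.

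Section 3 shows that the first result fails without (A2). The second is a worst-case statement over systems. It does not cover parameters computed from the iterates, such as the optimal parameter of [8].

The constant has a simple origin. A step with large $|\alpha_n|$ acts on the $N$-component like a quadratic map, and in the long run such steps can at best halve the error. The same step multiplies the $X$-component by about $|\alpha_n|$, and undoing this takes $\ln|\alpha_n|/\ln(1/r)$ chord steps. The $k$-th halving needs $|\alpha_n|\approx2^k$, so $k$ halvings take about $k^2\ln2/(2\ln(1/r))$ steps.

Earlier accelerations at singular points use new factorizations [4, 7] or update the matrix [6]. For (1) we know of no rate better than that of Theorem 1.1. The closest idea is due to Davis, Drusvyatskiy and Jiang [2], who separate long gradient steps by many short ones and reach accuracy $\varepsilon$ at a quartic minimum in $O(\log^2(1/\varepsilon))$ steps. We use the same pattern. Their long steps are computed from function values, whereas ours are fixed in advance and rely on the classical invariant interval of the logistic map. Prescribed long steps go back to Young [12]. For smooth convex minimization they give polynomial rates [1], with matching exponents in the lower bounds for nonnegative steps [11]. None of these results is used in the proofs.

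## 2. Main Results

We take $x^*=0$ throughout. Auxiliary notation is local to each subsection.

### 2.1. Acceleration by a prescribed sequence

Assume (A1) and (A2), and let $\rho\le\rho_0$ and $\theta\le\theta_0$, where $\rho_0$ and $\theta_0$ are small in terms of $F$. Up to the end of Lemma 2.2, implied constants depend only on $F$.

Put $J=F'(0)$ and $\tau=\psi(x^0)$. Since $J\phi=0$ and $\psi J=0$,
$$A\phi=\tau\big(v+O(\rho+\theta)\big),\qquad \psi A=\tau\big(\psi B(\phi,\cdot)+O(\rho+\theta)\big).$$
Define
$$s=\frac{\psi(A\phi)}{\psi(v)},\qquad \chi=\frac{\psi A}{\psi(A\phi)},\qquad \mu=\frac{\chi(A\phi)}{2s},\qquad \Pi x=x-\chi(x)\phi .$$
Then $s=\tau(1+O(\rho+\theta))$, $\chi(\phi)=1$ and $\|\chi\|=O(1)$. Also
$$\mu=\frac{\psi(B(\phi,v))}{2\psi(v)}+O(\rho+\theta),$$
so $|\mu|$ is bounded above and away from zero.

Let $Y=\ker\chi$. For $u\in Y$ we have $u=\Pi P_Xu$, and hence $\|u\|=O(\|Ju\|)$. Therefore $A=J+O(|s|)$ maps $Y$ onto $X$ with a bounded inverse. It follows that $A$ is nonsingular and
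$$\chi A^{-1}=\frac{\psi}{s\,\psi(v)},\qquad \|\Pi A^{-1}\|=O(1).$$
Since $\chi G=\chi$, the space $Y$ is invariant under $G$, and $G=\Pi A^{-1}(A-J)=O(|s|)$ on $Y$. Thus $r=O(\rho)$.

To a point $x$ we attach
$$t=\chi(x),\qquad u=\Pi x,\qquad e=\Pi A^{-1}F(x),\qquad q=\|e\|+t^2 .$$
Primes refer to the successor $x'$ of $x$ under (1) with parameter $\alpha$, and the subscript $n$ refers to $x^n$.

**Lemma 2.1.** *If $\|x\|\le2|s|$, then $\|u\|+\|F(x)\|=O(q)$ and*
$$t'=t-\Big(\frac1{2s}+\mu\alpha\Big)t^2+O\Big((1+|\alpha|)\frac{\|x\|q}{|s|}+|\alpha|\|e\|\Big),\tag{2}$$
$$u'=u-e+O(|\alpha s|q).\tag{3}$$
*If also $\|x'\|\le2|s|$, then*
$$e'=Ge+O\Big(|\alpha s|q+(\|x\|+\|x'\|)(|t'-t|+\|e\|)\Big).\tag{4}$$

*Proof.* With $R(x)=F(x)-Jx=O(\|x\|^2)$ we have
$$e=(I-G)u+\Pi A^{-1}R(x).\tag{5}$$
For small $\rho$ this gives $\|u\|=O(q)$. Hence $\|x\|^2=O(q)$ and $F(x)=Ju+R(x)=O(q)$. By Taylor's formula, $\psi F(x)=\frac12\psi(v)t^2+O(\|x\|q)$, so
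$$\chi A^{-1}F(x)=\frac{t^2}{2s}+O(\|x\|q/|s|).$$
The identity $F(x)=(\chi A^{-1}F(x))A\phi+Ae$ now yields $\chi F(x)=\mu t^2+O(\|x\|q+\|e\|)$. Moreover,
$$\chi A^{-1}H(x)F(x)=\frac{\psi F'(x)F(x)}{s\,\psi(v)}-\chi F(x),$$
and $\psi F'(x)=O(\|x\|)$. This proves (2).

Estimate (3) follows from $H(x)=O(|s|)$. For (4), subtract (5) at $x$ from (5) at $x'$, and use (3) together with $R(x')-R(x)=O((\|x\|+\|x'\|)\|x'-x\|)$. □

**Lemma 2.2.** *There is $\gamma_0>0$ such that, if $n\ge1$ and $|\alpha_js|\le\gamma\le\gamma_0$ for $1\le j<n$, then*
$$\|x^n\|\le2|t_n|\le2|s|,\qquad 0<t_n/s\le4/n,\qquad \|e_n\|=O\big((\gamma+1/n)\,t_n^2\big).$$

*Proof.* Put $\zeta=t/s$ and $p=\|e\|/t^2$. The first step gives
$$x^1=A^{-1}(Ax^0-F(x^0))=\tfrac12s^2A^{-1}\big(v+O(\rho+\theta)\big).$$
So $\zeta_1=\frac12+O(\rho+\theta)$, $u_1=O(s^2)$ and $p_1=O(1)$.

Suppose that $0<\zeta\le2/3$, $\|x\|\le2|t|$ and $p\le P$, with $P$ to be chosen. By (2),
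$$\zeta'=\zeta-\tfrac12\zeta^2\big(1+O((1+P)(\rho+\gamma))\big).$$
If $\rho_0$ and $\gamma_0$ are small in terms of $P$, then $\zeta'\ge\zeta/2$ and $1/\zeta'\ge1/\zeta+1/4$, and (3) gives $\|x'\|\le2|t'|$. By (4),
$$p'\le C\big((\rho+\gamma)p+\gamma+\zeta\big)\le p/2+C(\gamma+\zeta),$$
with $C$ independent of $P$. The induction closes for any $P\ge\max(p_1,2C)$. Since $\zeta_j\le4/j$, iterating the last inequality gives $p_n=O(\gamma+1/n)$. □

Now fix numbers
$$1<\lambda<2,\qquad\beta>0,\qquad0<\bar r<1\qquad\text{with}\quad\lambda\bar r^{2\beta}<1.\tag{6}$$
For $k\ge1$ put $n_k=k+\lfloor\beta k^2\rfloor$ and $m_k=n_{k+1}-n_k$, so that $2\beta k<m_k=O(k)$. For $\sigma>0$ define
$$\alpha_{n_k}=\sigma(-\lambda)^k,\qquad \alpha_n=0\ \text{ for all other }n.\tag{7}$$
From here on, constants may also depend on $\lambda,\beta,\bar r$, but not on $x^0$ or $\sigma$.

**Lemma 2.3.** *Let $r\le\bar r$, $\sigma|s|\le1$ and $D\ge1$, and let $k$ be large in terms of $D$. Put $\alpha=\alpha_{n_k}$. Suppose that $x=x^{n_k}$ satisfies $\|x\|\le2|s|$ and*
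$$|t|\le\varepsilon,\qquad\|e\|\le\varepsilon^2/k,\qquad\text{where}\quad 0<\varepsilon\le D\min\{|s|/n_k,\,1/|\alpha|\}.$$
*Then $\|x^n\|=O(\varepsilon)$ and $\|x^n\|\le2|s|$ for $n_k\le n\le n_{k+1}$. Moreover, $\|e_{n_{k+1}}\|=O(\varepsilon^2/k^2)$ and*
$$t_{n_{k+1}}=t-\Big(\mu\alpha+\frac{m_k}{2s}\Big)t^2+O\Big(\frac{|\alpha|\varepsilon^2}{k}+\frac{\varepsilon^2}{|s|}\Big).\tag{8}$$
*The constants depend on $D$.*

*Proof.* Choose $\bar r<r_1<r_2<1$ with $\lambda r_2^{2\beta}<1$. The matrices $G\Pi$ are bounded and have spectral radius at most $\bar r$. By Cramer's rule their resolvents are uniformly bounded on $|z|=r_1$, so $\|(G\Pi)^j\|=O(r_1^j)$ by Cauchy's formula. Hence $\|e\|_*=\sup_{j\ge0}r_1^{-j}\|G^je\|$ is a norm on $Y$, uniformly equivalent to $\|e\|$, with $\|Ge\|_*\le r_1\|e\|_*$.

We have $\varepsilon/|s|=O(k^{-2})$. Put $\kappa=(1+|\alpha s|)\varepsilon^2$, so that $\kappa=O(\varepsilon)$. For the step $n_k$, Lemma 2.1 gives
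$$t'=t-\Big(\mu\alpha+\frac1{2s}\Big)t^2+O\Big(\frac{|\alpha|\varepsilon^2}{k}+\frac{\varepsilon^2}{k^2}\Big),\qquad \|x'\|=O(\varepsilon),\qquad\|e'\|=O(\kappa).$$

The next $m_k-1$ steps are chord steps. As long as $\|x^j\|\le C'\varepsilon$, Lemma 2.1 gives, for large $k$,
$$|t_{j+1}-t_j|=O_{C'}(\varepsilon/k^2),\qquad \|x^{j+1}\|=O_{C'}(\varepsilon),\qquad \|e_{j+1}\|_*\le r_2\|e_j\|_*+O_{C'}(\varepsilon^2/k^2).$$
Summing, and using $\|u\|=O(q)$, we get $\|x^{j+1}\|\le C\varepsilon+O_{C'}(\varepsilon/k)$ with $C$ independent of $C'$. With $C'=2C$, the bound therefore persists up to $n_{k+1}$. Since $|\alpha s|\le\lambda^k$,
$$\|e_{n_{k+1}}\|=O(r_2^{m_k}\kappa+\varepsilon^2/k^2)=O(\varepsilon^2/k^2).$$

Finally, $t_j=t+O(|\alpha|\varepsilon^2+\varepsilon/k)$ and $q_j=O(\kappa)$ during the chord steps. By (2), each of them changes $t_j$ by
$$-\frac{t^2}{2s}+O\Big(\frac{|\alpha|\varepsilon^2}{k^2}+\frac{\varepsilon^2}{k|s|}\Big).$$
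Adding these $O(k)$ increments gives (8). □

**Theorem 2.4.** *Assume (A1) and (A2). There are $\rho_0,\theta_0>0$, depending only on $F$, with the following property. For any $\lambda,\beta,\bar r$ as in (6) there are $\delta,C>0$ such that, if*
$$\rho\le\rho_0,\qquad\theta\le\theta_0,\qquad r(\rho,\theta)\le\bar r,\qquad0<\sigma\le\delta/\rho,$$
*then the parameters (7) give, for all $x^0\in W_{\rho,\theta}$ and $n\ge1$,*
$$\|x^n-x^*\|\le C\min\Big\{\frac{\|x^0-x^*\|}{n},\ \ \sigma^{-1}\lambda^{-\sqrt{n/\beta}}\Big\}.\tag{9}$$

*Proof.* We choose, in this order, a small $\delta_1\in(0,1)$, a large $k_0$, and a small $\delta$. We take $\delta$ so small that $\sigma|s|\lambda^{k_0}\le\min\{\gamma_0,\delta_1,1/n_{k_0}\}$.

Write $\zeta_n=t_n/s$. Lemma 2.2 gives (9) for $n\le n_{k_0}$. At $n=n_{k_0}$ it gives $0<\zeta_n\le4/n$ and $\|e_n\|\le t_n^2/k_0$. Let $k_1>k_0$ be the first index with $|\alpha_{n_{k_1}}s|>\delta_1n_{k_1}$.

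*First stage.* We claim that for $k_0\le k\le k_1$,
$$0<\zeta_{n_k}\le8/n_k,\qquad\|e_{n_k}\|\le t_{n_k}^2/k.\tag{10}$$
Suppose this holds up to some $k<k_1$. Lemma 2.3 applies with $D=8$ and $\varepsilon=|t_{n_k}|$. It gives
$$\zeta_{n_{k+1}}=\zeta_{n_k}(1-p\,\zeta_{n_k}),\qquad |p-m_k/2|\le C_1(|\alpha_{n_k}s|+1),$$
where $C_1$ does not depend on $\delta_1$. Thus $|p\,\zeta_{n_k}|\le8C_1\delta_1+O(1/k)\le1/2$. This yields positivity and the second part of (10) for $k+1$. It also yields
$$1/\zeta_{n_{k+1}}\ge1/\zeta_{n_k}+m_k/4-C_1|\alpha_{n_k}s|.$$
Summing from $k_0$ to $k$ completes the induction:
$$\frac1{\zeta_{n_{k+1}}}\ge\frac{n_{k+1}}4-\frac{C_1\lambda}{\lambda-1}\,\delta_1n_k\ge\frac{n_{k+1}}8 .$$

*Second stage.* For $k\ge k_1$ put
$$y_k=\mu\alpha_{n_k}t_{n_k},\qquad\varepsilon_k=\frac{3}{2|\mu\alpha_{n_k}|}.$$
We claim that
$$y_k\in[-\tfrac12,\tfrac32],\qquad\|e_{n_k}\|\le\varepsilon_k^2/k.\tag{11}$$
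For $k=k_1$ this follows from (10), because $|y_{k_1}|\le16|\mu|\delta_1\le1/2$.

Since $n_{k+1}\le\lambda n_k$ for $k\ge k_0$, we have $|\alpha_{n_k}s|>\delta_1n_k$ for all $k\ge k_1$. So, given (11), Lemma 2.3 applies with $\varepsilon=\varepsilon_k$ and a constant $D$ depending on $\delta_1$. Formula (8) becomes
$$y_{k+1}=-\lambda y_k(1-y_k)+O(1/k).$$
The map $y\mapsto-\lambda y(1-y)$ sends $[-\frac12,\frac32]$ onto $[-\frac\lambda4,\frac{3\lambda}4]$, which lies in its interior. Also $\|e_{n_{k+1}}\|=O(\varepsilon_k^2/k^2)$. Hence (11) persists if $k_0$ is large.

In both stages Lemma 2.3 gives $\|x^n\|=O(\min\{|s|/n_k,\ \sigma^{-1}\lambda^{-k}\})$ for $n_k\le n\le n_{k+1}$. There $n=O(n_k)$ and $\sqrt{n/\beta}\le k+O(1)$, which proves (9). □

**Corollary 2.5.** *Assume (A1) and (A2), and let $\rho$ and $\theta$ be small in terms of $F$.*

(a) *For every $c<c^*$, some sequence (7) gives $E_n=O(e^{-c\sqrt n})$.*

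(b) *The sequence with $\alpha_{k(k+1)}=(-3/2)^k$ and all other terms zero, which does not depend on $F$, gives $E_n=O((2/3)^{\sqrt n})$.*

*Proof.* For (a), take $\lambda$ close to $2$, $\bar r$ slightly above $r$, and $\beta$ slightly above $\ln\lambda/(2\ln(1/\bar r))$. Then $\ln\lambda/\sqrt\beta>c$. For (b), take $\lambda=3/2$, $\beta=\sigma=1$ and $\bar r=1/2$. □

Only $O(\sqrt n)$ of the first $n$ steps of (7) involve $H$. All the others are chord steps.

### 2.2. The lower bound

On $\mathbb R\times\mathbb C=\mathbb R^3$ consider
$$F(t,w)=\big(t^2,\ iw+\tfrac12w^2\big).\tag{12}$$
Here $N$ is the $t$-axis and $X$ is the $w$-plane. We have $\psi(v)=2$ and $\psi(B(\phi,v))=4$, so (A1) and (A2) hold.

Let $\rho\le1/3$ and $\theta>0$. Write $x^0=(\tau,\omega)$, $x^n=(t_n,w_n)$ and $\zeta_n=t_n/\tau$. The iteration decouples into
$$\zeta_{n+1}=\zeta_n-\tfrac12\zeta_n^2-\alpha_n\tau(1-\zeta_n)\zeta_n^2,\qquad\zeta_1=\tfrac12,\tag{13}$$
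$$w_{n+1}=\frac{w_n}{i+\omega}\Big[\omega-\tfrac12w_n-\alpha_n(\omega-w_n)\big(i+\tfrac12w_n\big)\Big].\tag{14}$$
Thus $\zeta_n$ is a polynomial in $\tau$, which we study on $[-\rho,\rho]$. Also $r=\sup|\omega/(i+\omega)|$, so $0<r\le\rho/(1-\rho)$.

Call $(\alpha_n)$ *admissible* if the iterates from all $x^0\in W_{\rho,\theta}$ lie in one bounded set and each orbit converges to $0$. Any sequence with $E_n\to0$ is admissible. We fix an admissible sequence. The symbols $O$ and $o$ may depend on it, and on $\rho$ and $\theta$.

The first lemma limits the total size of the parameters.

**Lemma 2.6.** $\displaystyle\sum_{k=1}^{n-1}\ln^+|\alpha_k|\le(1+o(1))\,n\ln(1/r)$.

*Proof.* The bracket in (14) equals $\omega(1-i\alpha_n)+O((1+|\alpha_n|)|w_n|)$, and $w_1=\omega^2/(2(i+\omega))$. By induction, $w_n$ is a rational function of $\omega$ with a zero of order exactly $n+1$ at $0$. So for all but countably many $\omega$, no $w_n$ vanishes. For such $\omega$, the convergence $w_n\to0$ gives
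$$|w_{n+1}/w_n|=(1+o(1))\,|1-i\alpha_n|\,\Big|\frac{\omega}{i+\omega}\Big|.$$
Sum the logarithms, use $|1-i\alpha_n|\ge\max(1,|\alpha_n|)$, and let $|\omega/(i+\omega)|$ approach $r$. □

We measure the progress of the sequence by
$$T_n=\frac1\rho+40\sum_{k=1}^{n-1}\frac{|\alpha_k|}{k}.$$

**Lemma 2.7.**

(a) *If $|\tau|\le1/T_n$, then $1/(n+1)\le\zeta_n\le\min\{1/2,\,3/n\}$.*

(b) *$|\zeta_n|\le256$ on $[-\rho,\rho]$ for all $n$.*

(c) *$T_{n+1}=O(nT_n)$ and $\ln T_n=O(\sqrt{n\ln n})$.*

*Proof.* (a) We show that $(2k+8)/5\le1/\zeta_k\le k+1$ for $k\le n$. Suppose this holds up to some $k<n$. For $l\le k$, the numbers $\epsilon_l=\alpha_l\tau(1-\zeta_l)$ satisfy $|\epsilon_l\zeta_l|\le1/16$ and $\sum_{l\le k}|\epsilon_l|\le k/40$. Hence $d_l=\zeta_{l+1}/\zeta_l$ lies in $[\frac{11}{16},\frac{17}{16}]$. Summing
$$1/\zeta_{l+1}-1/\zeta_l=(\tfrac12+\epsilon_l)/d_l$$
gives $2k/5\le1/\zeta_{k+1}-2\le k$.

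(b) Suppose that $Z=\max|\zeta_n|>256$, attained at $\tau_2$. Choose $\tau_1$ between $0$ and $\tau_2$ with $|\zeta_n(\tau_1)|=Z/4$. Then $|t_n(\tau_2)|\ge4|t_n(\tau_1)|$. By (13),
$$\zeta_{n+1}/\zeta_n^2=1/\zeta_n-\tfrac12+\alpha_nt_n(1-1/\zeta_n).$$
So $|\zeta_n|\ge64$ and $|\zeta_{n+1}|\le\zeta_n^2/8$ together force $\frac13<\alpha_nt_n<\frac23$. This cannot hold at both $\tau_1$ and $\tau_2$. Hence $\max|\zeta_{n+1}|\ge Z^2/128$, and the maxima grow doubly exponentially from then on.

By (a), the maximum at time $k\ge n$ is attained where $|\tau|>1/T_k$. Lemma 2.6 gives $T_k=e^{O(k)}$. So the $t_k$ are unbounded, contrary to admissibility.

(c) At $\tau=1/T_n$, parts (a) and (b) and formula (13) give $|\alpha_n|=O(n^2T_n)$. This is the first claim.

For the second, suppose that $\ln T_n\ge\sqrt n$ with $n$ large. A step with $|\alpha_k|\le T_k/k$ multiplies $T_k$ by at most $1+40/k^2$. Any other step multiplies it by $O(n)$. While $T_k$ grows from $\sqrt{T_n}$ to $T_n$, the number of steps with $|\alpha_k|>\sqrt{T_n}/n$ is therefore at least a constant times $\ln T_n/\ln n$. Lemma 2.6 gives $(\ln T_n)^2/\ln n=O(n)$. □

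Next we describe how one step moves an interval of values of $t_n$.

**Lemma 2.8.** *Let $I\subset[-\rho,\rho]$ be a compact interval, let $a,b\ge0$ and $0<\eta\le1/4$, and put $\alpha=\alpha_n$. Suppose that $t_n(I)\supset[-a,b]$, and that $|\zeta_n|\le\eta$ wherever $t_n\in[-a,b]$ on $I$. Put*
$$a'=\max_I(-t_{n+1}),\quad b'=\max_It_{n+1},\quad h=\max(a,b),\quad h'=\max(a',b'),\quad g=1-3\eta .$$
*Then*
$$a'\ge ga(1-|\alpha|a),\qquad b'\ge gb(1-|\alpha|b),\tag{15}$$
$$h'\ge h(1+|\alpha|h)/200,\tag{16}$$
$$a'b'\ge g^2ab/4.\tag{17}$$
*If $\zeta_n\ge0$ and $\zeta_{n+1}\ge0$ on $I$, then $\Phi(a,b)=a^2b^2\min(a,b)$ satisfies*
$$\Phi(a',b')\ge g^7\Phi(a,b)/16.\tag{18}$$

*Proof.* By symmetry, let $\alpha\ge0$. Where $|\zeta_n|\le\eta$, formula (13) reads
$$t_{n+1}=(1-\zeta_n)\,t_n\,(\nu-\alpha t_n),\qquad |\nu-1|\le\eta .$$
A point with $t_n=-a$ gives $a'\ge(1-\eta)^2a(1+\alpha a)$. If $\alpha(b-a)\ge1+\eta$, a point with $t_n=b$ gives $a'\ge(1-\eta)\alpha ab$. Otherwise $\alpha b\le(1+\eta)(1+\alpha a)$. In either case,
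$$a'\ge ga\max(1+\alpha a,\ \alpha b).$$
A point with $t_n=\min(b,1/(2\alpha))$ gives
$$b'\ge gb(1-\alpha b)\ \text{ if }\alpha b\le\tfrac12,\qquad b'\ge\frac g{4\alpha}\ \text{ if }\alpha b\ge\tfrac12 .$$
These inequalities imply (15) and (17). They also imply (16), unless $h=b$ and $\alpha b\ge3$. In that case (16) follows from $a'\ge\frac34b(\alpha b-\frac54)$.

For (18), the case $\alpha b\le1/2$ is immediate. Otherwise, nonnegativity at a point with $t_n=b$ gives $\alpha b\le1+\eta$, so $b'\ge g^2b/4$. We also have $b'\ge g/(4\alpha)$, $a'\ge ga$ and $(a')^2\ge4g^2\alpha a^3$. Hence both $(a')^3(b')^2$ and $(a')^2(b')^3$ are at least $g^7a^3b^2/16$. □

We now count large parameters. Fix $y>0$, let $M\to\infty$, and put
$$\Lambda=e^{y\sqrt M},\qquad\kappa=\frac1{M^2\Lambda},\qquad M_0=\lceil M/\ln^2M\rceil .$$
Step $k\ge1$ is *long* if $|\alpha_k|>\Lambda$, and *short* otherwise. Let $K_n$ be the number of long steps $k<n$. By Lemmas 2.6 and 2.7,
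$$K_M=O(\sqrt M),\qquad T_{M_0}=e^{o(\sqrt M)} .$$
There are two cases, according to whether some orbit crosses the plane $t=0$.

**Lemma 2.9.** *If some $\zeta_m$ takes a negative value on $[-\rho,\rho]$, then*
$$\ln T_M\le y\sqrt M+K_M\ln2+o(\sqrt M).$$

*Proof.* In this proof, $C$ denotes constants independent of $M$ and $n$. Since $\zeta_m(0)>0$, there is a compact interval $I\subset[-\rho,\rho]\setminus\{0\}$ on which $t_m$ changes sign. On $I$ we have $|\zeta_n|\le C|t_n|$. For $n\ge m$ put
$$a_n=\max_I(-t_n),\qquad b_n=\max_It_n,\qquad h_n=\max(a_n,b_n).$$

Where $|\zeta_n|\le1$ on $I$, we have $|t_{n+1}-t_n|\le P_nt_n^2$ with $P_n=C+2|\alpha_n|$. Suppose that $a_n,b_n\ge1/U$ with $U\ge C$. Then points with $t_n=\pm1/(U+2P_n)$ show that $a_{n+1},b_{n+1}\ge1/(U+4P_n)$. Therefore
$$\min(a_n,b_n)\ge\frac1{CnT_n}.\tag{19}$$
In particular, $h_{M_0}>\Lambda^{-1/3}$ for large $M$.

Put $D_n=\ln(T_n/\Lambda)-K_n\ln2$ and $D=\max_{n\le M}D_n$. Suppose, for a contradiction, that $D\ge\epsilon\sqrt M$ for some $\epsilon>0$ and arbitrarily large $M$. We first show that
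$$h_nT_n\ge M^{-C}e^{D_n-D/2}\qquad(M_0\le n\le M).\tag{20}$$

This is clear if $h_n>\kappa$. Otherwise, choose $l\in(M_0,n]$ with $h_{l-1}>\kappa$ and $h_k\le\kappa$ for $l\le k\le n$. Applying (16) to the interval truncated at $\kappa$ gives $h_l\ge\kappa/200$. By (19),
$$a_lb_l\ge M^{-C}\Lambda^{-2}2^{-K_l}e^{-D}.$$
From $l$ to $n$, Lemma 2.8 applies with $\eta=C\kappa$. A short step multiplies $a_kb_k$ by at least $1-CM^{-2}$, and a long step by at least $(1-CM^{-2})/4$. Thus
$$h_n^2\ge a_nb_n\ge M^{-C}\Lambda^{-2}4^{-K_n}e^{-D},$$
which is (20).

We have $D_n<0$ for $n\le M_0$. Each step raises $D_n$ by $O(\ln M)$, and by at most $40/n^2$ if $|\alpha_n|\le T_n/n$. So there are at least $\sqrt M/(C\ln M)$ indices $n\in[M_0,M)$ with $D_n\ge3D/4$ and $|\alpha_n|>T_n/n$. At each of them $|\alpha_n|\ge\Lambda$, and $|\alpha_n|h_n\ge e^{D/5}$ by (20).

Put $\hat h_n=\min(h_n,\Lambda^{-1/3})$. At such an index, (16) and the boundedness of $h_{n+1}$ give $\hat h_n=O(\Lambda^{-1/2})$. Hence $\hat h_n=h_n$ and
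$$\hat h_{n+1}/\hat h_n\ge C^{-1}\min(e^{D/5},\Lambda^{1/6}).$$
The increases of $\ln\hat h_n$ on $[M_0,M]$ therefore add up to at least $M/(C\ln M)$.

Its decreases add up to only $O(\sqrt M)$. Indeed, by Lemma 2.6 only $O(\sqrt M)$ steps have $|\alpha_n|>\Lambda^{1/4}$, and by (16) each of them lowers $\ln\hat h_n$ by $O(1)$. By (15), any other step lowers it by $O(\Lambda^{-1/12})$. Since $\hat h_{M_0}$ already has the largest possible value, this is a contradiction. □

**Lemma 2.10.** *There is an absolute constant $C_0$ such that, if all $\zeta_n$ are nonnegative on $[-\rho,\rho]$, then for large $M$*
$$\ln T_M\le(y+C_0)\sqrt M+0.9\,K_M\ln2 .$$

*Proof.* In this proof, $C$ and $C_1$ denote absolute constants. Nonnegativity of $\zeta_{n+1}$ at $\tau=\pm1/T_n$, together with Lemma 2.7(a), gives $|\alpha_n|\le2(n+1)T_n$. So $T_{n+1}\le161\,T_n$.

We may assume that $T_M>1/\kappa$. Let $M_1>M_0$ be the first index with $T_{M_1}\ge1/\kappa$, and consider only $M_1\le n\le M$. A short step then multiplies $T_n$ by at most $1+40M^{-2}$. Call step $n$ *effective* if $T_{n+1}\ge\frac32T_n$. An effective step is long, and it has $|\alpha_n|\ge nT_n/80$.

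Put $Z_n=\max_{|\tau|\le\kappa}\zeta_n$. Call an effective step *high* if $Z_n\ge M^{-0.9}$, and *low* otherwise.

*Counting the high steps.* Let $3/n<\xi\le\min(Z_n,1/4)$, and let $\tau_1$ be a point of least modulus with $\zeta_n(\tau_1)=\xi$. Then $1/T_n<|\tau_1|\le\kappa$. Apply Lemma 2.8 on the segment from $0$ to $\tau_1$, with $\eta=\xi$ and $h=\xi|\tau_1|$. Since $h'\le|\tau_1|Z_{n+1}$, we obtain
$$Z_{n+1}\ge\begin{cases}\xi/200&\text{for every step,}\\ \xi(1-3\xi)(1-M^{-2})&\text{for a short step,}\\ n\xi^2/C&\text{for an effective step.}\end{cases}\tag{21}$$
By Lemma 2.7(b), an effective step therefore has $Z_n\le C_1/\sqrt n$, where we take $C_1\ge1$.

For a constant $L>2C_1$ put
$$V_n=\ln\max\big\{M^{-0.9},\ \min(Z_n,L/\sqrt n)\big\}.$$
By (21), a long step lowers $V_n$ by at most $C$, and a short step by at most $CL/\sqrt n$. The values of $V_n$ lie in an interval of length at most $\ln M$. So the increases of $V_n$ add up to at most $C(K_M+L\sqrt M)$.

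Again by (21), a high step raises $V_n$ by at least $\ln(L/(2C_1))$ when $M$ is large. Fix $L$ as a sufficiently large absolute constant. Then the number $Q$ of high steps satisfies
$$Q\ln161\le0.1\,K_M\ln2+C\sqrt M.\tag{22}$$

*The low steps.* Put $\eta=M^{-0.6}$, and call a maximal interval of indices on which $Z_n\le\eta$ a *stretch*. Between two low steps in different stretches, $V_n$ rises by at least $0.3\ln M$. So only $p=O(\sqrt M/\ln M)$ stretches contain a low step.

In one such stretch, let $l$ and $l'$ be the first and the last low step. Define $a_n,b_n,h_n$ as in Lemma 2.9, now on $I=[-1/T_l,1/T_l]$. By Lemma 2.7(a),
$$a_l,b_l\ge\frac1{(l+1)T_l}.$$
Also $h_n\le\eta/T_l\le\kappa$ for $l\le n\le l'$. Use (18) for long steps and (15) for short steps. Since $h_n^5\ge\Phi(a_n,b_n)$, we get for $l\le n\le l'$
$$nT_nh_n\ge\tfrac12e^{D_n},\qquad\text{where}\quad D_n=\ln\frac{T_n}{T_l}-\tfrac45(K_n-K_l)\ln2-C\eta(n-l).\tag{23}$$

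We have $D_l=0$. Since $\frac32<2^{4/5}$, the quantity $D_n$ increases only at effective steps, and then by at most $\ln161$. Put $D=\max(D_{l'},0)$. If $D$ exceeds a suitable absolute constant, at least $D/C$ effective steps in $[l,l')$ have $D_n\ge D/2$. By (23) and (16), each of them raises $\ln h_n$ by at least $D/4$.

The decreases of $\ln h_n$ on $[l,l']$ add up to at most $C(K_{l'}-K_l+\eta(l'-l))$, and $h_{l'}/h_l\le M$. Thus in all cases
$$D^2\le C\big(K_{l'}-K_l+\eta(l'-l)+\ln M\big).$$
By the Cauchy–Schwarz inequality, the sum of the numbers $D$ over the $p$ stretches is at most
$$C\sqrt{p\,(K_M+M^{0.4}+p\ln M)}=o(\sqrt M).$$

*Summation.* We add up the increments of $\ln T_n$ from $M_1$ to $M$.

* The ranges $[l,l')$ contribute at most $\frac45\ln2$ per long step, plus $o(\sqrt M)$ in total.
* The $p$ steps $l'$ contribute $o(\sqrt M)$.
* The remaining effective steps are high and are covered by (22).
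* Every other long step contributes less than $\frac45\ln2$.
* The remaining short steps contribute $o(1)$.

Since $T_{M_1}\le161M^2\Lambda$, the lemma follows. □

**Theorem 2.11.** *There is an absolute constant $\rho_1>0$ with the following property. Let $F$ be the mapping (12), let $0<\rho\le\rho_1$ and $\theta>0$, and let $(\alpha_n)$ be any admissible real sequence. Then*
$$E_n\ge e^{-(c^*+o(1))\sqrt n}.\tag{24}$$
*Moreover, for all $x^0=(\tau,\omega)\in W_{\rho,\theta}$ with $\tau$ outside a countable set,*
$$\limsup_{n\to\infty}\frac{\ln\|x^n-x^*\|}{\sqrt n}\ge-c^*.\tag{25}$$
*Consequently, for small $\rho$ and $\theta$, the supremum of the numbers $c$ for which some prescribed sequence gives $E_n=O(e^{-c\sqrt n})$ is exactly $c^*$.*

*Proof.* Let $\ell=\limsup(\ln T_M)/\sqrt M$. It is finite by Lemmas 2.9 and 2.10. Writing $K_M(y)$ to show the dependence on $y$, we have
$$\frac1M\sum_{k=1}^{M-1}\ln^+|\alpha_k|=\int_0^\infty\frac{K_M(y)}{\sqrt M}\,dy .$$
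Pass to a subsequence that realizes $\ell$, and apply Fatou's lemma and Lemma 2.6.

In the case of Lemma 2.9 we get
$$\ln(1/r)\ge\int_0^\ell\frac{\ell-y}{\ln2}\,dy=\frac{\ell^2}{2\ln2},$$
that is, $\ell\le c^*$. In the case of Lemma 2.10, the same computation gives $\ell\le C_0+\sqrt{0.9}\,c^*$. Since $r\le\rho/(1-\rho)$, this is at most $c^*$ when $\rho_1$ is small. In both cases,
$$T_n\le e^{(c^*+o(1))\sqrt n}.$$
By Lemma 2.7(a), the starting point $(1/T_n,0)$ gives $E_n\ge1/((n+1)T_n)$. This proves (24).

Now let $\tau$ lie outside the countable set of zeros of the nonzero polynomials $\zeta_n$. By (13),
$$t_{n+1}/t_n=1+O\big((1+|\alpha_n|)|t_n|\big),\qquad\text{and}\qquad|\alpha_n|\le nT_{n+1}.$$
If $t_n=O(e^{-c\sqrt n})$ with $c>c^*$, the error terms are summable, so $t_n$ has a nonzero limit. This contradicts admissibility and proves (25). The last assertion follows from (24) and Corollary 2.5(a). □

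Appending linear equations $x_j=0$ to (12) gives the same theorem in every dimension $d\ge3$.

## 3. Examples

The test problem of [9] is
$$F(x)=\begin{bmatrix}x_1+x_1x_2+x_2^2\\ x_1^2-2x_1+x_2^2\end{bmatrix},\qquad x^*=0 .$$
Here $\phi=[0,1]^T$, $\psi(x)=2x_1+x_2$, $v=[2,2]^T$ and $B(\phi,v)=[6,4]^T$. So $\psi(v)=6$ and $\psi(B(\phi,v))=16$, and Corollary 2.5 applies. On a sufficiently small cone, the parameters
$$\alpha_2=-\tfrac32,\qquad\alpha_6=\tfrac94,\qquad\alpha_{12}=-\tfrac{27}8,\qquad\alpha_{20}=\tfrac{81}{16},\qquad\dots,$$
with all others zero, improve the error from order $1/n$ to $O((2/3)^{\sqrt n})$.

To see that (A2) cannot be omitted, take
$$F(x)=\begin{bmatrix}x_1+(x_2-x_1)^2\\ (x_2-x_1)^2\end{bmatrix},\qquad x^*=0 .$$
Now $\psi(v)=2$ and $B(\phi,v)=0$. Let $s=x_2^0-x_1^0\neq0$. The first step gives $x^1=[0,s/2]^T$.

The matrix $H(x)$ is a multiple of $[1,1]^T[-1,1]$, so $H(x)F(x)=0$ on the line $x_1=0$. The chord step preserves this line and acts on it by $x_2\mapsto x_2-x_2^2/(2s)$. Thus $\|x^n\|\sim2|s|/n$ for every choice of parameters, prescribed or not. For this system the rate of Theorem 1.1 cannot be improved at all.

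## References

[1] Altschuler, J. M., Parrilo, P. A., Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization. Math. Program. 213 (2025), 1105–1118.

[2] Davis, D., Drusvyatskiy, D., Jiang, L., Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791 (2024).

[3] Decker, D. W., Kelley, C. T., Newton's method at singular points I. SIAM J. Numer. Anal. 17 (1980), 66–70.

[4] Decker, D. W., Kelley, C. T., Convergence acceleration for Newton's method at singular points. SIAM J. Numer. Anal. 19 (1982), 219–229.

[5] Decker, D. W., Kelley, C. T., Sublinear convergence of the chord method at singular points. Numer. Math. 42 (1983), 147–154.

[6] Decker, D. W., Kelley, C. T., Broyden's method for a class of problems having singular Jacobian at the root. SIAM J. Numer. Anal. 22 (1985), 566–574.

[7] Kelley, C. T., Suresh, R., A new acceleration method for Newton's method at singular points. SIAM J. Numer. Anal. 20 (1983), 1001–1009.

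[8] Krejić, N., Lužanin, Z., Newton-like method with modification of the right-hand-side vector. Math. Comp. 71 (2002), 237–250.

[9] Lužanin, Z., Lukić, T., Convergence of the MRV method at singular points. Novi Sad J. Math. 35, No. 1 (2005), 71–79.

[10] Reddien, G. W., On Newton's method for singular problems. SIAM J. Numer. Anal. 15 (1978), 993–996.

[11] Ye, Y., Liu, K., Silver rate is (almost) optimal for gradient descent. arXiv:2609.09152 (2026).

[12] Young, D., On Richardson's method for solving linear systems with positive definite matrices. J. Math. and Phys. 32 (1953), 243–255.
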